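\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\pr}{\mathsf{P}}
\DeclareMathOperator{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bGamma}{\boldsymbol{\Gamma}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\OS}{\mathit{OS}}
\newcommand{\inprob}{\stackrel{\mathrm{P}}{\longrightarrow}}
\newcommand{\weak}{\stackrel{\mathrm{W}}{\longrightarrow}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem*{note}{Note}

\title{A short justification of confidence ellipsoids for regression
coefficients in a normal mixture}
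\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A normal mixture of linear regressions with known varying concentrations is
considered. Short self-contained proofs are given for two theorems of
Miroshnichenko and Maiboroda. The first theorem says that the Fisher
information grows linearly with the sample size and is estimated consistently
by the outer products of the scores. The second says that the confidence
ellipsoid centered at the one-step estimator has the nominal asymptotic level.
The proofs compare the information with one quadratic form, which is free of
the concentrations, and use one Lipschitz bound for all derivatives of the
log-likelihood.

\medskip\noindent
\textbf{Keywords:} mixture with varying concentrations, linear regression,
Fisher information, one-step estimator, confidence ellipsoid.
\end{abstract}

\section{Introduction}\label{SecIntro}

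This paper deals with likelihood-based confidence ellipsoids for the
coefficients of a linear regression when the sample is drawn from a finite
mixture. Each observation has its own known vector of mixing probabilities
(concentrations). The components are normal with unknown parameters.

Moment estimators for mixtures with varying concentrations were studied in
\cite{MS12}, and weighted least squares estimators in \cite{LM15}. Confidence
ellipsoids for the regression coefficients were constructed by Miroshnichenko
and Maiboroda \cite{MM18}. A jackknife construction for moment estimators
appeared later in \cite{MS19}.

The main theoretical result of \cite{MM18} is its Theorem 3, on the Fisher
information of the normal mixture. It leads to Theorem 5 of that paper, on the
level of the one-step ellipsoid. The proof of Theorem 3 in \cite{MM18} shows
that the information is positive definite for each fixed vector of
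concentrations, using without proof that polynomial multiples of distinct
normal densities cannot cancel. Uniformity is then obtained by continuity and
compactness, and consistency by a uniform law of large numbers in the manner
of \cite{Shao}. The proof of Theorem 5 is a sketch. It passes through a local
maximum likelihood estimator and invokes general theorems from
\cite{Borovkov,Shao}.

Here both theorems are proved in full from two observations. First, the mixture
density is bounded, so the information is at least a constant times the squared
$L^2$ norm of the derivative of the density. In this norm the concentrations
merely rescale the direction of differentiation, so no continuity or
compactness argument in the concentrations is needed. Second, polynomials in
the observation and the posterior probabilities form a class closed under
differentiation in the parameter. One Lipschitz bound therefore handles both
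the empirical information and the Hessian. The maximum likelihood estimator
never appears, and Lyapunov's theorem is the deepest result used.

Several ingredients are known. Linear independence of normal densities goes
back to \cite{YS68}, and independence of their first derivatives is the
first-order identifiability of \cite{HN16}; see \cite{MY08} for the link with
the information matrix. We reprove what is needed by the classical
differentiation argument for exponential polynomials. Gram matrices are used to
quantify such independence in other mixture problems, for example in
\cite{GN26,Sep26}. The score and Hessian of a normal mixture are expressed
through posterior probabilities in \cite{BM09}. The expansion of a Newton step
is standard \cite[Section 5.7]{vdV}; see \cite{Linke} for nonidentically
distributed data and for the $n^{1/4}$ condition on the pilot estimator.

Section~\ref{SecModel} fixes the model and notation, and
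Section~\ref{SecDeriv} contains the bound for the derivatives. Theorems 3 and 5
of \cite{MM18} are proved in Sections~\ref{SecInf} and~\ref{SecCE},
respectively. Section~\ref{SecPilot} is a supplement on the pilot estimator.
Some final comments are collected in Section~\ref{SecConcl}.

\section{The model}\label{SecModel}

We observe independent vectors $\xi_j=(Y_j,\bX_j^T)^T\in\R^{d+1}$,
$j=1,\dots,n$. The vector $\xi_j$ is drawn from the $m$-th of $M$ components
with known probability $p_j^m$, which may also depend on $n$. Write
$\bp_j=(p_j^1,\dots,p_j^M)^T$. Within the $m$-th component,
\[
Y=\bX^T\bb^m+\varepsilon,\qquad \bX\sim N(\mu_m,\Sigma_m),\qquad
\varepsilon\sim N(0,\sigma_m^2),
\]
with $\bX$ and $\varepsilon$ independent.

Let $\Theta$ be the open set of all $\theta=(\bb,\mu,\Sigma,\sigma^2)$ with
$\sigma^2>0$ and $\Sigma$ positive definite. The coordinates of $\Sigma$ are
its entries on and above the diagonal. A component with parameter $\theta$ has
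the density $\varphi(z;\theta)=e^{q(z;\theta)}$ at $z=(y,\bx^T)^T$, where
\[
q(z;\theta)=-\frac12\ln\bigl((2\pi)^{d+1}\sigma^2\det\Sigma\bigr)
-\frac12(\bx-\mu)^T\Sigma^{-1}(\bx-\mu)-\frac{(y-\bx^T\bb)^2}{2\sigma^2}.
\]
Thus $q$ is a polynomial in $z$ whose coefficients are smooth in $\theta$. For
$\theta$ in a compact subset of $\Theta$, the density and each of its
$\theta$-derivatives are bounded in absolute value by $Ce^{-|z|^2/C}$ for some
$C$. This justifies every differentiation under the integral sign below.

The parameter is recovered from the moments of the component by
\begin{equation}\label{EqMom}
\mu=\E\bX,\quad \Sigma=\E\bX\bX^T-\mu\mu^T,\quad
\bb=(\E\bX\bX^T)^{-1}\E\bX Y,\quad \sigma^2=\E Y^2-\bb^T\E\bX Y .
\end{equation}
In other words, if $\bg(z)$ lists the monomials of degrees one and two, then
\begin{equation}\label{EqH}
\theta=H(\nu(\theta)),\qquad \nu(\theta)=\int\bg(z)\varphi(z;\theta)\,dz,
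\end{equation}
where the rational map $H$ is smooth near every $\nu(\theta)$. This has two
consequences. Here and below $\nabla$ is the gradient in the parameter.
\begin{enumerate}
\item[(a)] If $\theta\ne\theta'$, then $q(\cdot;\theta)-q(\cdot;\theta')$ is
not constant. Indeed, proportional probability densities are equal, and so they
have equal moments.
\item[(b)] If $\bv^T\nabla\varphi(\cdot;\theta)\equiv0$, then $\bv=0$. To see
this, differentiate \eqref{EqH} in the direction $\bv$.
\end{enumerate}

The true parameter is
$\tau=(\tau_{(1)},\dots,\tau_{(M)})\in\Theta^M\subset\R^P$, where
$\tau_{(m)}=(\bb^m,\mu_m,\Sigma_m,\sigma_m^2)$. A generic point of $\Theta^M$
is denoted by $t$, and all vectors of $\R^P$ are split into $M$ blocks in the
same way. For a probability vector $\bp$ put
\[
f(z,\bp,t)=\sum_{m=1}^M p^m\varphi(z;t_{(m)}),\qquad L=\ln f,\qquad
L_j(t)=L(\xi_j,\bp_j,t).
\]
The score, the Hessian and the empirical information are
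\[
s_n(t)=\sum_{j=1}^n\nabla L_j(t),\qquad
\gamma_n(t)=\sum_{j=1}^n\nabla^2L_j(t),\qquad
\hat\bI(n,t)=\sum_{j=1}^n\nabla L_j(t)\nabla L_j(t)^T .
\]
The Fisher information is $\bI^*(n,\tau)=\E\hat\bI(n,\tau)$. Its estimator is
$\hat\bI(n)=\hat\bI(n,\hat\tau_n)$, where $\hat\tau_n$ is an arbitrary
consistent estimator of $\tau$.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator
norm. Constants do not depend on $n$, $j$ or the concentrations. A statistic
which is undefined on an event of probability tending to zero may be given any
value on that event.

\section{Derivatives of the log-likelihood}\label{SecDeriv}

Let $q_m=q(z;t_{(m)})$, and let $w_m=p^me^{q_m}/f\in[0,1]$ be the posterior
probability of the $m$-th component. Then
\begin{equation}\label{EqW}
\nabla L=\sum_{m=1}^M w_m\nabla q_m,\qquad
\nabla w_m=w_m(\nabla q_m-\nabla L).
\end{equation}
Denote by $\cA$ the class of functions $h(z,\bp,t)$ which are polynomials in
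$z,w_1,\dots,w_M$ with coefficients depending smoothly on $t$ alone. This class
is closed under sums and products. By \eqref{EqW}, it contains the entries of
$\nabla L$ and is closed under differentiation in $t$. Hence it also contains
the entries of $\nabla^2L$ and $\nabla L\nabla L^T$.

Fix a closed ball $U\subset\Theta^M$ centered at $\tau$.

\begin{lem}\label{LemLip}
Let $h\in\cA$ and $\bar h_n(t)=\frac1n\sum_{j=1}^n h(\xi_j,\bp_j,t)$. Then each
absolute moment of $h(\xi_j,\bp_j,\tau)$ is bounded uniformly in $j$ and $n$,
and there are random variables $\eta_n=O_p(1)$ such that
\[
|\bar h_n(t)-\E\bar h_n(\tau)|\le\eta_n\bigl(|t-\tau|+n^{-1/2}\bigr)
\quad\text{for all } t\in U .
\]
\end{lem}

\begin{proof}
Since $0\le w_m\le1$ and the entries of $\nabla h$ belong to $\cA$, there are
$C$ and $r$ such that $|h|+|\nabla h|\le C(1+|z|)^r$ for all $z$, all $\bp$ and
all $t\in U$. Each moment of $|\xi_j|$ is a convex combination of $M$ fixed
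finite numbers, so the first claim follows. By the mean value inequality, the
stated bound holds with
\[
\eta_n=\frac Cn\sum_{j=1}^n(1+|\xi_j|)^r
+\sqrt n\,|\bar h_n(\tau)-\E\bar h_n(\tau)| .
\]
The first term has bounded mean. By independence, the second has bounded second
moment. So $\eta_n=O_p(1)$.
\end{proof}

Differentiating $\int f\,dz=1$ gives $\int\nabla f\,dz=0$ and
$\int\nabla^2f\,dz=0$. As $\nabla L=\nabla f/f$ and
$\nabla^2L=\nabla^2f/f-\nabla L\nabla L^T$, we obtain the usual identities
\begin{equation}\label{EqId}
\E\nabla L_j(\tau)=0,\qquad \E\gamma_n(\tau)=-\bI^*(n,\tau).
\end{equation}

\section{The information matrix and its estimator}\label{SecInf}

We need the following classical fact.

\begin{lem}\label{LemExp}
Let $Q_1,\dots,Q_s$ be real polynomials in $z$ with nonconstant pairwise
differences. If polynomials $R_1,\dots,R_s$ satisfy
$\sum_m R_me^{Q_m}\equiv0$, then all $R_m$ are zero.
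\end{lem}

\begin{proof}
Take a counterexample with the least $s$. Then $s\ge2$ and no $R_m$ is zero.
After division by $e^{Q_1}$ we may suppose that $Q_1=0$. Choose a partial
derivative $\partial=\partial/\partial z_i$ with $\partial Q_2\ne0$, and apply
it $1+\deg R_1$ times to the identity. Each application replaces $R_m$ by
$\partial R_m+R_m\partial Q_m$. The first term vanishes in the end. The second
never does, since $\deg(R\,\partial Q_2)>\deg\partial R$ for every $R\ne0$.
This gives a shorter counterexample.
\end{proof}

The next statement contains Theorem 3 of \cite{MM18}.

\begin{thm}\label{ThInf}
Suppose that in the model of Section~\ref{SecModel}
\begin{enumerate}
\item[1.] every $\sigma_m^2$ is positive and every $\Sigma_m$ is nonsingular;
\item[2.] all concentrations $p_j^m$ exceed a constant $c>0$;
\item[3.] $\tau_{(1)},\dots,\tau_{(M)}$ are pairwise distinct.
\end{enumerate}
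Then
\begin{enumerate}
\item[1.] For some $0<c_0<C_1<\infty$ and every $n\ge1$, all eigenvalues of
$\bI^*(n,\tau)$ lie in $[c_0n,C_1n]$. In particular,
$c_0n\le\|\bI^*(n,\tau)\|\le C_1n$.
\item[2.] $\frac1n\|\hat\bI(n)-\bI^*(n,\tau)\|
=O_p\bigl(|\hat\tau_n-\tau|+n^{-1/2}\bigr)$, and so this quantity tends to zero
in probability.
\end{enumerate}
\end{thm}

\begin{proof}
1. The upper bound holds because $\E|\nabla L_j(\tau)|^2$ is bounded, by
Lemma~\ref{LemLip}. For the lower bound, consider the quadratic form
\[
G(\bv)=\int\Bigl(\sum_{m=1}^M\bv_{(m)}^T\nabla\varphi(z;\tau_{(m)})\Bigr)^2dz,
\qquad \bv\in\R^P,
\]
which does not involve the concentrations. If $G(\bv)=0$, then the sum vanishes
identically, by continuity. Its $m$-th term is a polynomial times
$e^{q(z;\tau_{(m)})}$. By assumption 3, (a) and Lemma~\ref{LemExp}, every term
vanishes, and (b) gives $\bv=0$. Hence $G(\bv)\ge\lambda|\bv|^2$ for some
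$\lambda>0$.

The density $f_j=f(\cdot,\bp_j,\tau)$ of $\xi_j$ is at most
$K=\max_m\sup_z\varphi(z;\tau_{(m)})$. So for every $\bu\in\R^P$,
\begin{equation}\label{EqKey}
\bu^T\bI^*(n,\tau)\bu=\sum_{j=1}^n\int\frac{(\bu^T\nabla f_j)^2}{f_j}\,dz
\ge\frac1K\sum_{j=1}^nG\bigl(p_j^1\bu_{(1)},\dots,p_j^M\bu_{(M)}\bigr).
\end{equation}
By assumption 2, the right-hand side is at least $(\lambda c^2/K)\,n|\bu|^2$.

2. With probability tending to one, $\hat\tau_n\in U$. Apply
Lemma~\ref{LemLip} to each entry of $\nabla L\nabla L^T$, with $t=\hat\tau_n$.
\end{proof}

\section{Confidence ellipsoids for $\bb^k$}\label{SecCE}

Fix a component $k$. Given a pilot estimator $\hat\tau_n^{(0)}$, the one-step
estimator is
\[
\hat\tau_n^{\OS}=\hat\tau_n^{(0)}
-\gamma_n(\hat\tau_n^{(0)})^{-1}s_n(\hat\tau_n^{(0)}).
\]
Let $\hat\bb^{\OS}$ be the part of it which estimates $\bb^k$. For a
$P\times P$ matrix $\mathbf A$, let $[\mathbf A]_{(k)}$ be the $d\times d$
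diagonal block belonging to the coordinates of $\bb^k$. The construction of
\cite{MM18} is
\begin{gather*}
\hat\bI_k(n)^+=\bigl([\hat\bI(n)^{-1}]_{(k)}\bigr)^{-1},\qquad
S^{\OS}(\beta)=(\beta-\hat\bb^{\OS})^T\hat\bI_k(n)^+(\beta-\hat\bb^{\OS}),\\
B_\alpha^{\OS}=\bigl\{\beta\in\R^d:\
S^{\OS}(\beta)\le Q^{\chi_d^2}(1-\alpha)\bigr\},
\end{gather*}
where $Q^{\chi_d^2}$ is the quantile function of $\chi_d^2$ and $0<\alpha<1$.

In \cite{MM18} the pilot is required to be $\sqrt n$-consistent. This
requirement is made in Section 4 of that paper and is implicit in its
Theorem 5. The following statement contains that theorem and asks less of the
pilot.

\begin{thm}\label{ThCE}
Let the assumptions of Theorem~\ref{ThInf} hold, and let
$\hat\tau_n^{(0)}-\tau=o_p(n^{-1/4})$. Then
\[
\lim_{n\to\infty}\pr\{\bb^k\notin B_\alpha^{\OS}\}=\alpha .
\]
\end{thm}

\begin{proof}
By Theorem~\ref{ThInf}, every subsequence of the matrices $\bI^*(n,\tau)/n$ has
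a further subsequence with a positive definite limit. It is enough to prove the
claim along such subsequences, so let $\bI^*(n,\tau)/n\to\bJ$, with $\bJ$
positive definite.

The vectors $\nabla L_j(\tau)$ are independent. They are centered by
\eqref{EqId}, and their third absolute moments are bounded by
Lemma~\ref{LemLip}. Lyapunov's theorem, applied to each linear combination of
coordinates, yields $s_n(\tau)/\sqrt n\weak N(0,\bJ)$.

Put $\delta_n=\hat\tau_n^{(0)}-\tau$. On the event $\hat\tau_n^{(0)}\in U$,
whose probability tends to one, set
\[
\hat\gamma=\frac1n\gamma_n(\hat\tau_n^{(0)}),\qquad
\bar\gamma=\frac1n\int_0^1\gamma_n(\tau+x\delta_n)\,dx .
\]
By Lemma~\ref{LemLip} and \eqref{EqId}, both matrices equal
$-\bI^*(n,\tau)/n+O_p(|\delta_n|+n^{-1/2})$. In particular,
$-\hat\gamma\inprob\bJ$. Since
$s_n(\hat\tau_n^{(0)})=s_n(\tau)+n\bar\gamma\delta_n$, we have
\[
\sqrt n\,(\hat\tau_n^{\OS}-\tau)
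=-\hat\gamma^{-1}\Bigl(\frac{s_n(\tau)}{\sqrt n}
+\sqrt n\,(\bar\gamma-\hat\gamma)\delta_n\Bigr).
\]
The second term in the parentheses is
$O_p(\sqrt n|\delta_n|^2+|\delta_n|)=o_p(1)$. Hence
$\sqrt n(\hat\tau_n^{\OS}-\tau)\weak N(0,\bJ^{-1})$.

Therefore $\sqrt n(\hat\bb^{\OS}-\bb^k)\weak N(0,\bW)$, where
$\bW=[\bJ^{-1}]_{(k)}$ is positive definite. The second statement of
Theorem~\ref{ThInf} gives $\hat\bI(n)/n\inprob\bJ$, so
$\hat\bI_k(n)^+/n\inprob\bW^{-1}$. By Slutsky's lemma,
$S^{\OS}(\bb^k)\weak\chi_d^2$, and the claim follows.
\end{proof}

\begin{note}
The consistency of $\hat\tau_n^{\OS}$ was obtained without using $\hat\bI(n)$.
So one may take $\hat\tau_n=\hat\tau_n^{\OS}$ in the definition of
$\hat\bI(n)$.
\end{note}

\section{The pilot estimator}\label{SecPilot}

The proofs above are complete without this section. We now check that the
particular pilot proposed in \cite{MM18} is admissible. It is built from the
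minimax weights of \cite{MS12},
\[
(a_j^1,\dots,a_j^M)^T=\bGamma_n^{-1}\bp_j,\qquad
\bGamma_n=\frac1n\sum_{j=1}^n\bp_j\bp_j^T .
\]
They satisfy $\frac1n\sum_ja_j^mp_j^l=\mathbf 1\{l=m\}$, and hence
$\frac1n\sum_ja_j^m=1$. The pilot consists of the weighted means, covariances,
least squares coefficients and residual variances. By \eqref{EqMom}, it can be
written as
\begin{equation}\label{EqPilot}
\hat\tau^{(0)}_{(m)}=H(\hat\nu_m),\qquad
\hat\nu_m=\frac1n\sum_{j=1}^na_j^m\bg(\xi_j).
\end{equation}
The standard condition for these weights is that $\det\bGamma_n$ stays away
from zero. It also makes assumptions 2 and 3 of Theorem~\ref{ThInf}
unnecessary.

\begin{thm}\label{ThPilot}
Suppose that
\begin{enumerate}
\item[1.] every $\sigma_m^2$ is positive and every $\Sigma_m$ is nonsingular;
\item[2.] $\det\bGamma_n>c$ for some $c>0$ and all sufficiently large $n$.
\end{enumerate}
Then the pilot \eqref{EqPilot} is $\sqrt n$-consistent, and with this pilot
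$\pr\{\bb^k\notin B_\alpha^{\OS}\}\to\alpha$.
\end{thm}

\begin{proof}
Let $n$ be large. The eigenvalues of $\bGamma_n$ are nonnegative and sum to at
most one, so each of them exceeds $c$. Thus $|a_j^m|\le1/c$, and $\hat\nu_m$ is
an unbiased estimator of $\nu(\tau_{(m)})$ with covariance $O(1/n)$. As $H$ is
smooth, the pilot is $\sqrt n$-consistent.

Let $\rho(z)\in\R^M$ have the entries
$\rho_m(z)=\bu_{(m)}^T\nabla\varphi(z;\tau_{(m)})$. The right-hand side of
\eqref{EqKey} equals
\[
\frac nK\int\rho(z)^T\bGamma_n\rho(z)\,dz
\ge\frac{nc}K\sum_{m=1}^M\int\rho_m(z)^2\,dz .
\]
By (b), the last sum is a positive definite quadratic form in $\bu$. So the
lower bound of Theorem~\ref{ThInf} holds for large $n$. This bound was the only
use of assumptions 2 and 3 of that theorem, so the proof of Theorem~\ref{ThCE}
applies unchanged.
\end{proof}

\section{Concluding remarks}\label{SecConcl}

We derived the parametric results of \cite{MM18} from inequality \eqref{EqKey}
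and Lemma~\ref{LemLip}. The inequality shows two separate reasons for the
information to be nondegenerate. One is that the components are distinct
(Theorem~\ref{ThInf}). The other is that the concentrations vary enough
(Theorem~\ref{ThPilot}), and in that case even Lemma~\ref{LemExp} is not
needed.

The nonparametric ellipsoid (Theorem 4 of \cite{MM18}) was not considered,
since its level is deduced there in one step from the central limit theorem of
\cite{LM15} and a consistent covariance estimator. No claim is made here about
the convergence of the EM-algorithm.

\end{document}
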